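# Long-Horizon Conformal CBF and CLF Controllers via Time-Varying Robustness Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness margin of a control barrier function (CBF) or control Lyapunov function (CLF) controller can be calibrated by conformal prediction, but each change of the margin shifts the calibration distribution. Mirzaeedodangeh, Shekhtman, Matni, and Lindemann transfer certificates across such changes. They prove convergence when a certain gain, which grows exponentially with the horizon $T$, is below $1/3$. We remove this restriction on the horizon by deploying margins that increase with time while the calibration is in progress. Besides Lipschitz regularity, we assume that the instantaneous gain from margin to model error is below one, and that the largest admissible margin is a worst-case error bound. Our algorithm certifies all episodes simultaneously, over the full horizon. Under a growth condition on the score quantiles, it finds a valid constant margin within $\eta$ of the smallest one in $O((1+T)\log(1/\eta))$ episodes. We also prove lower bounds for safe algorithms that fix the margin, as a function of time, before each episode. In the worst case, halving the margin takes $\Omega(T)$ episodes. It takes $e^{\Omega(T)}$ episodes if only constant margins are deployed, or if no worst-case margin is available.

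## I. Introduction

CBF and CLF controllers enforce safety and stability through an inequality that is evaluated on a model of the system [2]. Robust versions tighten this inequality by a margin that must dominate the model error [3], [4]. A margin that dominates the error at every state can be far larger than the errors met along typical trajectories. Conformal prediction (CP) offers a way to replace it by a quantile of the errors that actually occur [5].

That quantile depends on the controller, and hence on the margin. The authors of [1] resolve this dependence episodically. They bound the change in the trajectory-level error by a gain $\kappa_T$ times the change in the margin, and apply adversarially robust CP [6]. This certifies each updated policy [1, Theorem 2], and the margins converge when $\kappa_T<1/3$ [1, Theorem 3 and Corollary 1]. As they point out, $\kappa_T$ is exponential in $T$. For the scalar system of Section V, their convergence condition fails once $T\ge0.26$.

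We show that this exponential cost is inherent to constant margins, and that time-varying margins avoid it. The reason is causality: the error at time $t$ depends only on the margins used up to time $t$. One can therefore lower the margin first at early times, and keep enough reserve at later times to absorb the consequences. Our contributions, all under Lipschitz regularity, are as follows.

- We derive a distribution shift budget that does not grow with $T$. Its gain can be made smaller than one whenever the instantaneous gain $\kappa_u$ is smaller than one (Lemma 1).
- If $\kappa_u<1$ and a worst-case margin is admissible, we test any smaller constant margin, to a fixed tolerance, in $O(1+T)$ episodes. Each of these episodes is itself certified (Theorems 1 and 2). Under a growth condition on the quantiles, repeated tests converge geometrically to the smallest valid constant margin (Theorem 3). The same theorems cover the setting of [1] for all $\kappa_T<1$, where no worst-case margin is needed.
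- For algorithms that fix the margin before each episode, we prove that linear dependence on $T$ is optimal. Both time variation and the worst-case margin are needed to avoid exponential dependence (Theorem 4).

### A. Related work

*Iterative conformal calibration.* The closest work is [1], which builds on the planning method of [7]. We take from it the episodic protocol, the Grönwall comparison, and the form of the transfer inequality. Performative risk control [8] lowers a threshold step by step under a similar sensitivity bound, and [9] extends the approach to robot teams with one margin per class. These methods hold the margin fixed during a rollout. In [10], candidate margins are tested by running them, so the returned controller is certified but the test episodes are not.

*Fallback margins and online methods.* The method of [11] starts from a worst-case margin, as ours does. It certifies smaller margins online in discrete time and controls the risk per time step, whereas we control the risk of a whole trajectory. GoSafe [12] switches to a backup controller during an experiment, and conformal policy control [13] uses stochastic policies. Our lower bounds do not cover such online switching, or margins randomized separately for each rollout. Our algorithm uses neither.

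*Causality and weighted norms.* The exponentially weighted norm is due to Bielecki [14]. Its use to reduce convergence to a condition on an instantaneous gain is familiar from waveform relaxation [15]. Learning forward in time appears in imitation learning [16] and in deployment-efficient reinforcement learning [17], where deployment counts linear in the horizon also arise. What we add is a conformal procedure in which every intermediate policy is certified on all of $[0,T]$, together with the lower bounds.

## II. Problem Formulation

We consider the system
$$\dot x=f(x,u)=\hat f(x,u)+\varepsilon(x,u),\qquad t\in[0,T],$$
with inputs $u\in\mathcal U$, a known continuous model $\hat f$, and an unknown error $\varepsilon$. The initial state has distribution $\mu$ on a set $\mathcal X_0$. We fix a miscoverage level $\alpha\in(0,1)$ and a confidence parameter $\delta\in(0,1)$.

### A. Robust CBF and CLF Policies

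Let $\mathcal R=[r_{\min},r_{\max}]\subset[0,\infty)$ have width $W>0$. For each margin $r\in\mathcal R$ we are given a policy $\pi_r$, typically the solution of a quadratic program (QP). On an operating region $\Omega$, a CBF policy satisfies
$$\langle\nabla h(x),\hat f(x,\pi_r(x))\rangle+\gamma h(x)\ge r\|\nabla h(x)\|,\tag{1}$$
and a CLF policy satisfies
$$\langle\nabla V(x),\hat f(x,\pi_r(x))\rangle+c\,(V(x)-v_0)\le-r\|\nabla V(x)\|.\tag{2}$$
Here $h$ and $V$ are continuously differentiable, $V$ is positive definite, $\gamma,c>0$, and $v_0\ge0$. The safe set is $\mathcal C=\{h\ge0\}$.

*Remark 1 (The offset $v_0$).* The constraint in [1] has $v_0=0$. For $r>0$, no continuous policy satisfies that constraint on a neighborhood of the origin. Indeed, continuity would give a vector $w\ne0$ with $\|\hat f(x,\pi_r(x))-w\|\le r$ near the origin. Then (2) gives $\langle\nabla V(x),w\rangle\le0$ there, so $V(tw)\le0$ for small $t>0$, a contradiction. We allow $v_0>0$ so that $\Omega$ may contain a neighborhood of the origin.

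### B. Margin Schedules and Episodic Validity

A *schedule* is a continuous function $\rho:[0,T]\to\mathcal R$, and we identify a margin $r$ with the constant schedule. Let $x_\rho$ be the trajectory under the input $u=\pi_{\rho(t)}(x)$, and define its error profile
$$E_\rho(t):=\|\varepsilon(x_\rho(t),\pi_{\rho(t)}(x_\rho(t)))\|.$$

**Definition 1 (Validity).** A schedule $\rho$ is *valid* if
$$\mathbb P_{x(0)\sim\mu}\big(E_\rho(t)\le\rho(t)\ \ \forall t\in[0,T]\big)\ge1-\alpha.$$

For a constant margin, let $S_r:=\max_tE_r(t)$ and $Q_r(p):=\inf\{z:\mathbb P(S_r\le z)\ge p\}$. Then $r$ is valid exactly when $Q_r(1-\alpha)\le r$, which is the requirement of [1]. We seek a small valid constant margin, while deploying only valid schedules.

**Assumption 1.** In each episode, one schedule and a number of rollouts are chosen from past data. The initial states are then drawn independently from $\mu$, independently of the past. Each rollout lasts until time $T$, after which its error profile is available.

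**Assumption 2.** There are known nonnegative constants such that, for all $x,x'\in\Omega$, $u,u'\in\mathcal U$, and $r,r'\in\mathcal R$,
$$\begin{aligned}
\|f(x,u)-f(x',u')\|&\le L_x\|x-x'\|+L_u\|u-u'\|,\\
\|\varepsilon(x,u)-\varepsilon(x',u')\|&\le L_{\varepsilon,x}\|x-x'\|+L_{\varepsilon,u}\|u-u'\|,\\
\|\pi_r(x)-\pi_{r'}(x')\|&\le L_\pi\|x-x'\|+L_U|r-r'|.
\end{aligned}$$
For every $x(0)\in\mathcal X_0$ and every nondecreasing schedule $\rho$, the trajectory $x_\rho$ exists on $[0,T]$ and stays in $\Omega$.

These correspond to Assumptions 1, 3, and 4 of [1], with containment in $\Omega$ extended from constant to nondecreasing schedules. Error profiles are continuous in $(t,x(0))$, so the scores below are measurable. We abbreviate
$$\Lambda:=L_x+L_uL_\pi,\quad \ell:=L_{\varepsilon,x}+L_{\varepsilon,u}L_\pi,\quad b:=L_uL_U,\quad \kappa_u:=L_{\varepsilon,u}L_U.$$
The *instantaneous gain* $\kappa_u$ bounds the effect of the margin on the error at a fixed state. It can be taken to be zero when $\varepsilon$ does not depend on the input.

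## III. Conformal Calibration via Time-Varying Margins

### A. A Distribution Shift Budget That Does Not Grow with the Horizon

For $\nu\ge0$, define
$$\|\rho\|_\nu:=\max_{t\in[0,T]}e^{-\nu t}|\rho(t)|,\qquad K(\nu):=\kappa_u+\ell b\int_0^Te^{(\Lambda-\nu)s}\,ds.$$
The gain used in [1] is exactly $\kappa_T:=K(0)$. The following lemma is proved in Appendix A.

**Lemma 1 (Weighted sensitivity).** Let Assumption 2 hold. For nondecreasing schedules $\rho,\rho'$ and a common initial state,
$$\|E_\rho-E_{\rho'}\|_\nu\le K(\nu)\,\|\rho-\rho'\|_\nu.$$
If $\kappa_u<1$, then for every $T$ we have $K(\nu)\le\kappa<1$ with
$$\nu=\Lambda+\frac{2\ell b}{1-\kappa_u},\qquad\kappa=\frac{1+\kappa_u}2.\tag{3}$$

A perturbation that is small in $\|\cdot\|_\nu$ can be large at late times, so our schedules must saturate at $r_{\max}$. The next assumption makes this harmless.

**Assumption 3.** We are given $\nu\ge0$ and $\kappa\in(0,1)$ with $K(\nu)\le\kappa$, and one of the following holds:

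- (a) $r_{\max}$ is a *worst-case margin*, i.e., $\|\varepsilon(x,\pi_{r_{\max}}(x))\|\le r_{\max}$ for all $x\in\Omega$;
- (b) $\nu=0$ and $r_{\max}$ is valid.

Case (a) is our main interest. By (3), its gain condition can be met at every horizon if $\kappa_u<1$. In this case $\pi_{r_{\max}}$ is already safe, and the task is to reduce its conservatism. Case (b) contains the setting of [1]; see Remark 4. There we use only constant schedules, and Assumption 2 is needed only for those.

*Remark 2 (Checking case (a)).* A worst-case margin is not assumed in [1], and Theorem 4 shows why we need one. If $\Omega$ is bounded and $\kappa_u<1$, a single measurement at some $\bar x\in\Omega$ gives a sufficient condition. Put $\bar E:=\|\varepsilon(\bar x,\pi_{r_{\min}}(\bar x))\|+\ell\operatorname{diam}\Omega$. The error under $\pi_r$ is at most $\bar E+\kappa_ur$ on $\Omega$, so (a) holds if $r_{\max}\ge\bar E/(1-\kappa_u)$. The substantive requirement is that the controller remains feasible at this margin.

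### B. Bridging Two Constant Margins

Suppose that $r$ is valid and that we wish to test $r'=r-d\in\mathcal R$, where $d>0$. Choose tolerances $\eta>0$ and $\xi\in(0,\alpha)$, and a failure probability $\delta'\in(0,1)$. With $[z]_+:=\max\{z,0\}$, set
$$\lambda:=\frac{2\kappa}{1+\kappa},\qquad B:=1+\left\lceil\frac{\big[\nu T+\ln\frac{2\kappa d}{(1-\kappa)\eta}\big]_+}{\ln(1/\lambda)}\right\rceil,\qquad n:=\left\lceil\frac{8\alpha}{\xi^2}\ln\frac B{\delta'}\right\rceil.\tag{4}$$
Define the amplitudes
$$a_0:=d\,\frac{1-\kappa e^{-\nu T}}{1-\kappa},\qquad a_j:=\lambda^ja_0\quad(0<j<B),\qquad a_B:=0.$$
For $j=0,\dots,B$, define a schedule and a nonconformity score by
$$\rho_j(t):=\min\{r_{\max},\,r'+a_je^{\nu t}\},\qquad s_j:=\max_{t\in[0,T]}e^{-\nu t}\big(E_{\rho_j}(t)-r'\big).\tag{5}$$
For $\nu>0$, shrinking the amplitude delays the rise of the schedule from near $r'$ toward $r_{\max}$. The last schedule is $\rho_B\equiv r'$.

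**The bridge from $r$ to $r'$.** For $j=0,\dots,B-1$, deploy $\rho_j$ for $n$ rollouts, and let $q_j$ be the $\lceil(1-\alpha+\xi/2)n\rceil$-th smallest observed value of $s_j$. Episode $j$ *passes* if
$$a_{j+1}\ge q_j+\kappa\,(a_j-a_{j+1}).\tag{6}$$
At the first episode that does not pass, stop and *reject* $r'$. If all $B$ episodes pass, *accept* $r'$.

The threshold $q_j$ is a calibration-conditional conformal quantile [18]. Condition (6) is the transfer inequality of [1], applied to the amplitude in place of the margin. The next result is proved in Appendix B.

**Theorem 1 (Validity and acceptance of a bridge).** Let Assumptions 1–3 hold and let $r$ be valid. With probability at least $1-\delta'$, both of the following hold.

1. Every deployed schedule is valid, and $r'$ is valid if it is accepted.
2. If $Q_{r'}(1-\alpha+\xi)\le r'-\eta$, then $r'$ is accepted.

*Remark 3 (Crossing invalid margins).* Theorem 1 does not require the margins between $r'$ and $r$ to be valid. Given $G$ candidates, one can bridge from $r_{\max}$ to each with $\delta'=\delta/G$. With probability at least $1-\delta$, this accepts every candidate that has the slack in part 2, while deploying only valid schedules. This holds even if the set of valid margins is disconnected.

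### C. Updating the Margin

Start from $r_0:=r_{\max}$ and $d_0:=W/2$. In round $k=0,1,\dots$, run the bridge from $r_k$ to $r_k-d_k$ with
$$\eta=d_k,\qquad\xi=\xi_k:=\frac{\alpha d_k}W,\qquad\delta'=\delta_k:=\frac{\delta}{(k+1)(k+2)},$$
and set
$$(r_{k+1},d_{k+1}):=\begin{cases}(r_k-d_k,\ d_k)&\text{after acceptance},\\ (r_k,\ d_k/2)&\text{after rejection}.\end{cases}\tag{7}$$
If $r_{k+1}=r_{\min}$, stop and keep this margin for all later indices. Since $r_k-r_{\min}$ is always an integer multiple of $d_k$, every candidate lies in $\mathcal R$.

Because $\eta=d_k$, all rounds have the same maximal length $B_\star$, which is the value of $B$ in (4) for $\eta=d$. For the parameters (3), we have $\ln(1/\lambda)\ge1-\lambda\ge(1-\kappa_u)/4$. Hence
$$B_\star\le2+\frac4{1-\kappa_u}\left[\Big(\Lambda+\frac{2\ell b}{1-\kappa_u}\Big)T+\ln\frac4{1-\kappa_u}\right].\tag{8}$$

## IV. Guarantees, Convergence, and Lower Bounds

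### A. Safety and Stability Certificates

The certificates hold for all episodes at once, including the first. Theorems 2 and 3 are proved in Appendix C.

**Theorem 2 (Certificates for all episodes).** Let Assumptions 1–3 hold and run (7). There is an event $\mathcal G$, of probability at least $1-\delta$ over the calibration data, on which every deployed schedule and every margin $r_k$ is valid. On $\mathcal G$, each such schedule or margin $\rho$ has the following properties for a fresh initial state $x(0)\sim\mu$.

*(Safety.)* If the policies satisfy (1) and $\mu(\mathcal C)=1$, then
$$\mathbb P\big(x_\rho(t)\in\mathcal C\ \ \forall t\in[0,T]\big)\ge1-\alpha.$$

*(Stability.)* If the policies satisfy (2), then
$$\mathbb P\big(V(x_\rho(t))\le v_0+e^{-ct}(V(x(0))-v_0)\ \ \forall t\in[0,T]\big)\ge1-\alpha.$$

### B. Convergence of the Margins

Lemma 1 with $\nu=0$ gives $|S_r-S_{r'}|\le\kappa_T|r-r'|$, so $r\mapsto Q_r(p)$ is continuous. The valid margins thus form a closed set, which contains $r_{\max}$. Let $r_\star$ be its smallest element. To obtain a rate, we ask that margins above $r_\star$ have some slack.

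**Assumption 4.** There are $\sigma,m>0$ such that, for all $r\in[r_\star,r_{\max}]$ and $\xi\in(0,\alpha/2]$,
$$Q_r(1-\alpha+\xi)\le r-\sigma(r-r_\star)+\xi/m.$$

This is a condition on the actual quantiles, and it places no bound on $\kappa_T$. The algorithm does not use $\sigma$ or $m$.

**Theorem 3 (Convergence).** Let Assumptions 1–3 hold. On the event $\mathcal G$, the following statements hold.

1. The margins $r_k$ decrease to a valid margin $r_\infty$. Either the algorithm stops at $r_{\min}$, or the deployed schedules converge uniformly to $r_\infty$ and
$$Q_{r_\infty}(1-\alpha)\le r_\infty\le Q_{r_\infty}(1-\alpha+\xi)\qquad\forall\xi\in(0,\alpha).$$
2. Let Assumption 4 also hold, and put $A:=1+\lceil(1+\alpha/(mW))/\sigma\rceil$. Then
$$0\le r_k-r_\star\le AW\,2^{-\lfloor k/(2A+1)\rfloor}\qquad\forall k\ge0.$$
In particular, for $\eta\in(0,W)$, the accuracy $r_k-r_\star\le\eta$ is reached within
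$$(2A+1)\,B_\star\,\lceil\log_2(AW/\eta)\rceil$$
episodes. Until then, each episode of round $k$ uses at most $\lceil32A^2W^2\alpha^{-1}\eta^{-2}\ln(B_\star/\delta_k)\rceil$ rollouts.

By (8), if $\kappa_u<1$ and $r_{\max}$ is a worst-case margin, the episode count is $O((1+T)\log(1/\eta))$. The implied constant depends only on $A$, $W$, and the Lipschitz constants.

*Remark 4 (The setting of [1]).* Suppose that $\kappa_T<1$ and that $r\mapsto Q_r(1-\alpha)$ has a fixed point in $\mathcal R$, as in [1, Theorem 3]. Then $Q_r(1-\alpha)-r$ is strictly decreasing. So the fixed point is $r_\star$, and Assumption 3(b) holds.

The density bound in [1, Assumption 5] gives $Q_{r_\star}(1-\alpha+\xi)\le r_\star+\xi/m$ for small $\xi$. After decreasing $m$, this holds for all $\xi\le\alpha/2$. Assumption 4 then holds with $\sigma=1-\kappa_T$. Thus rule (7) converges geometrically, using constant margins only, for every $\kappa_T<1$. This includes all systems covered by [1, Corollary 1], which requires $\kappa_T<1/3$.

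### C. Lower Bounds on the Number of Episodes

We now consider arbitrary algorithms that follow the protocol of Assumption 1. They may be randomized, and they may observe complete trajectories without noise. An algorithm is *$\delta$-safe* on a family of systems if, on each system in the family, with probability at least $1-\delta$ every deployed schedule $\rho$ satisfies
$$\mathbb P\big(x_\rho(t)\in\mathcal C\ \ \forall t\in[0,T]\big)\ge1-\alpha.$$
This is weaker than requiring valid schedules, so the bounds below apply to that requirement too. They are proved in Appendix D.

**Theorem 4 (Lower bounds).** Let $T>2$ and $\alpha\le1/2$. There exist a model in $\mathbb R^3$, a CBF-QP with $\mathcal R=[0,1]$, a distribution $\mu$ on $\mathcal C$, and two families of systems $\mathcal F_1,\mathcal F_2$ with these properties:

- All systems satisfy Assumption 2 with $\Lambda=5$, $\ell=4$, $b=1$, and $\kappa_u=0$.
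- The margin $1$ is a worst-case margin on $\mathcal F_1$ and a valid margin on $\mathcal F_2$.
- Both families contain the exact system $\varepsilon\equiv0$, on which every margin is valid.

Run an algorithm on the exact system. Let $J$ be the first episode, counted from $1$, that deploys a schedule with $\max_t\rho(t)\le1/2$, and let $N$ be the number of rollouts before it. Set $J=N=\infty$ if there is no such episode. Then, for all integers $j,n\ge0$,
$$\mathbb P(J\le j)\le\delta+j\theta,\qquad\mathbb P(N\le n)\le\delta+(1+2\alpha n)\theta,$$
where

1. $\theta=56e^{-(T-2)/3}$ if the algorithm is $\delta$-safe on $\mathcal F_1$ and deploys only constant margins;
2. $\theta=56e^{-(T-2)/3}$ if it is $\delta$-safe on $\mathcal F_2$;
3. $\theta=168/(T-2)$ if it is $\delta$-safe on $\mathcal F_1$.

Part 1 shows that no update rule for constant margins avoids the exponential cost, however it uses the data. Part 2 shows that a valid margin cannot replace the worst-case margin in Assumption 3(a).

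Part 3 matches our upper bound in $T$. With the parameters (3), our algorithm is $\delta$-safe on $\mathcal F_1$ by Theorem 2. On the exact system it accepts the margin $1/2$ in its first round, after $O(T)$ episodes and $O(\alpha^{-1}T\log(T/\delta))$ rollouts. That margin can then be deployed. For fixed $\delta$, halving the margin therefore takes $\Theta(T)$ episodes, and our rollout count is optimal up to a logarithm. We do not claim that the factor $\log(1/\eta)$ in Theorem 3 is optimal.

## V. An Analytical Case Study

Consider $\dot x=u+\varepsilon(x)$ on $\Omega=\mathbb R$, where $\varepsilon$ is $1$-Lipschitz and $|\varepsilon|\le r_{\max}$. Let $h(x)=x$, $\gamma=1$, and $r_{\min}=0$. For a constant nominal input $\bar u$, the CBF-QP gives $\pi_r(x)=\max\{\bar u,r-x\}$. Thus $\Lambda=2$, $\ell=b=1$, $\kappa_u=0$, and $\kappa_T=(e^{2T}-1)/2$.

The condition $\kappa_T<1/3$ requires $T<\frac12\ln\frac53<0.26$. Moreover, the transfer inequality $r_{j+1}\ge q_j+\kappa_T|r_{j+1}-r_j|$ of [1] has $q_j\ge0$. It therefore forces $r_{j+1}\ge\kappa_Tr_j/(1+\kappa_T)$, so halving the margin takes at least $\kappa_T\ln2$ episodes.

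Our method applies at every horizon with $\nu=7$ and $\kappa=1/5$. Its first round tests the halved margin in at most $B_\star=1+\lceil[7T-\ln2]_+/\ln3\rceil$ episodes. The table evaluates these formulas.

| $T$ | $\kappa_T$ (approx.) | Episodes to halve the margin under the inequality of [1] | Episodes in one bridge |
|---|---|---|---|
| 1 | $3.2$ | at least $3$ | at most $7$ |
| 5 | $1.1\times10^4$ | at least $7.6\times10^3$ | at most $33$ |
| 12 | $1.3\times10^{10}$ | at least $9.1\times10^9$ | at most $77$ |

## VI. Conclusion

Safe calibration with constant margins can require a number of episodes exponential in the horizon. For Lipschitz systems with instantaneous gain below one and an admissible worst-case margin, time-varying margins reduce the cost of testing a new margin to a linear number. This dependence is optimal when margins are fixed before each episode. The certified end product is still a time-invariant CBF or CLF controller. We leave open the optimal joint dependence on horizon and accuracy, and the case $\kappa_u\ge1$.

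## Appendix A: Weighted Sensitivity Analysis

*Proof of Lemma 1.* Let $\Delta(t):=\|x_\rho(t)-x_{\rho'}(t)\|$. Both trajectories stay in $\Omega$, so Assumption 2 gives
$$\Delta(t)\le\int_0^t\big(\Lambda\Delta(s)+b|\rho(s)-\rho'(s)|\big)\,ds$$
and
$$|E_\rho(t)-E_{\rho'}(t)|\le\ell\Delta(t)+\kappa_u|\rho(t)-\rho'(t)|.$$
By Grönwall's inequality,
$$\Delta(t)\le b\int_0^te^{\Lambda(t-s)}|\rho(s)-\rho'(s)|\,ds\le b\,e^{\nu t}\|\rho-\rho'\|_\nu\int_0^te^{(\Lambda-\nu)s}\,ds.$$
Substituting this and multiplying by $e^{-\nu t}$ proves the first claim.

For the second, if $\ell b=0$ then $K(\nu)=\kappa_u$. Otherwise $\nu>\Lambda$, and $K(\nu)\le\kappa_u+\ell b/(\nu-\Lambda)=(1+\kappa_u)/2$. ∎

## Appendix B: Analysis of a Bridge

*Proof of Theorem 1.* We regard $s_0,\dots,s_B$ as functions of a common initial state.

*Two deterministic facts.* Taking a minimum with $r_{\max}$ is $1$-Lipschitz, so $\|\rho_i-\rho_j\|_\nu\le|a_i-a_j|$. Lemma 1 then gives
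$$|s_i-s_j|\le\kappa|a_i-a_j|.\tag{9}$$
We also have
$$s_j\le a_j\quad\Longrightarrow\quad E_{\rho_j}(t)\le\rho_j(t)\ \ \forall t\in[0,T].\tag{10}$$
Indeed, $s_j\le a_j$ says that $E_{\rho_j}(t)\le r'+a_je^{\nu t}$ for all $t$. This is the claim wherever $r'+a_je^{\nu t}\le r_{\max}$. At the remaining times $\rho_j(t)=r_{\max}$, and Assumption 3(a) gives the claim. Under Assumption 3(b) there are no remaining times, since $\nu=0$ and $r'+a_j\le r'+a_0=r$.

*The first schedule is valid.* Since $a_0\ge d$ and $r\le r_{\max}$, we have $0\le\rho_0(t)-r\le a_0e^{\nu t}-d$. Thus $\|\rho_0-r\|_\nu\le a_0-de^{-\nu T}$. On the event $\{S_r\le r\}$, Lemma 1 gives
$$s_0\le d+\kappa(a_0-de^{-\nu T})=a_0.$$
This event has probability at least $1-\alpha$, so $\rho_0$ is valid by (10).

*Errors of the tests.* For $j<B$, put
$$c_j:=a_{j+1}-\kappa(a_j-a_{j+1}),\qquad p_j:=\mathbb P(s_j>c_j).$$
Episode $j$ passes exactly when $q_j\le c_j$. Equivalently, at most $(\alpha-\xi/2)n$ of its scores exceed $c_j$. Given that the episode is run, the number of such scores is binomial with parameters $n$ and $p_j$.

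Say that the episode *errs* if it passes while $p_j>\alpha$, or does not pass while $p_j\le\alpha-\xi$. Binomial tails are monotone in the success probability, so it suffices to bound the two tails at $p=\alpha$ and $p=\alpha-\xi$. The Chernoff bound [19, Theorem 1] bounds each by $\exp(-n\,\mathrm{kl}(\alpha-\xi/2,p))$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Since $\partial_z^2\,\mathrm{kl}(z,p)\ge1/z$, Taylor's theorem gives
$$\mathrm{kl}(z,p)\ge\frac{(z-p)^2}{2\max\{z,p\}}.$$
Each episode therefore errs with probability at most $e^{-n\xi^2/(8\alpha)}\le\delta'/B$. With probability at least $1-\delta'$ no episode errs, and we work on this event.

*Part 1.* If episode $j$ passes, then $\mathbb P(s_j\le c_j)\ge1-\alpha$. By (9), $s_j\le c_j$ implies $s_{j+1}\le a_{j+1}$. Hence $\rho_{j+1}$ is valid by (10). This covers every deployed schedule after the first. It also covers $\rho_B\equiv r'$ upon acceptance.

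*Part 2.* By hypothesis, the event $\{S_{r'}\le r'-\eta\}$ has probability at least $1-\alpha+\xi$. On this event $s_B\le-\eta e^{-\nu T}$, so (9) gives
$$s_j\le\kappa a_j-\eta e^{-\nu T}\qquad(j<B).$$
For $j<B-1$, the choice of $\lambda$ gives $c_j=\kappa a_j$, and hence $s_j\le c_j$. For the last episode, $c_{B-1}=-\kappa a_{B-1}$, and (4) gives
$$2\kappa a_{B-1}\le\frac{2\kappa d}{1-\kappa}\,\lambda^{B-1}\le\eta e^{-\nu T}.$$
Hence $s_{B-1}\le c_{B-1}$ as well. Thus $p_j\le\alpha-\xi$ for every $j<B$, and every episode passes. ∎

## Appendix C: Certificates and Convergence Analysis

*Proof of Theorem 2.* Let $\mathcal G$ be the event that no episode of any round errs, in the sense of Appendix B. The inputs of round $k$ are determined by earlier data. Conditionally on those data, some episode of round $k$ errs with probability at most $\delta_k$. Since $\sum_k\delta_k=\delta$, we have $\mathbb P(\mathcal G)\ge1-\delta$.

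The margin $r_0=r_{\max}$ is valid by Assumption 3. By induction on $k$, both conclusions of Theorem 1 hold in every round on $\mathcal G$. So all margins $r_k$ and all deployed schedules are valid.

Now let $\rho$ be valid, and consider an initial state with $E_\rho\le\rho$ on $[0,T]$. By (1) and the Cauchy–Schwarz inequality,
$$\frac{d}{dt}h(x_\rho)\ge-\gamma h(x_\rho)+\|\nabla h(x_\rho)\|\,(\rho-E_\rho)\ge-\gamma h(x_\rho).$$
Hence $h(x_\rho(t))\ge e^{-\gamma t}h(x(0))$, which proves safety. Constraint (2) is constraint (1) with $h=v_0-V$ and $\gamma=c$, so the same inequality proves the stability bound. ∎

*Proof of Theorem 3.* We work on $\mathcal G$.

*Part 1.* The margins are nonincreasing and lie in the closed set of valid margins. They therefore converge to a valid margin $r_\infty$.

Suppose the algorithm never stops. Only finitely many acceptances are possible at any one step size. So there are infinitely many rejections, and $d_k\to0$. Each schedule of round $k$ lies within $d_ke^{\nu T}/(1-\kappa)$ of $r_k$ at all times, which gives uniform convergence.

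At a rejection, part 2 of Theorem 1 implies
$$Q_{r_k-d_k}(1-\alpha+\xi_k)>r_k-2d_k.$$
Fix $\xi\in(0,\alpha)$. For large $k$ we have $\xi_k\le\xi$, so this inequality also holds with $\xi$ in place of $\xi_k$. Letting $k\to\infty$ along the rejections and using continuity in $r$ gives $Q_{r_\infty}(1-\alpha+\xi)\ge r_\infty$. The other inequality is the validity of $r_\infty$.

*Part 2.* Validity gives $r_k\ge r_\star$. Once the algorithm has stopped, $r_k=r_{\min}=r_\star$, so we need only consider rounds that are run.

Suppose $r_k-r_\star\ge Ad_k$, and put $r'=r_k-d_k$. Assumption 4 and the definition of $A$ give
$$Q_{r'}(1-\alpha+\xi_k)\le r'-\sigma(A-1)d_k+\frac{\alpha d_k}{mW}\le r'-d_k,$$
so round $k$ ends in acceptance. Consequently, a rejection implies $r_{k+1}-r_\star<Ad_k=2Ad_{k+1}$. An acceptance lowers the margin and keeps the step size. Since $r_0-r_\star\le W=2d_0$, induction yields
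$$r_k-r_\star\le2Ad_k.\tag{11}$$

By (11) and validity, at most $2A$ consecutive rounds end in acceptance. The first $k$ rounds thus contain at least $\lfloor k/(2A+1)\rfloor$ rejections, so
$$d_k\le(W/2)\,2^{-\lfloor k/(2A+1)\rfloor}.$$
With (11), this proves the rate. The episode count follows because each round has at most $B_\star$ episodes. Finally, if $r_k-r_\star>\eta$, then (11) gives $\xi_k>\alpha\eta/(2AW)$. Substituting this into (4) bounds the number of rollouts. ∎

## Appendix D: Proof of the Lower Bounds

We hide an instability just beyond the states that the algorithm has visited. A schedule that reaches it must either barely reach it or return to a large margin soon afterward.

### A. The systems

Let $x=(p,y,z)$, $\mathcal U=\mathbb R$, $\hat f(x,u)=(1,0,u)$, $h(x)=z$, and $\gamma=1$. With nominal input $-z$, the CBF-QP minimizes $(u+z)^2$ subject to $u+z\ge r$. Hence $\pi_r(x)=r-z$. Let $\mu$ give mass $2\alpha$ to $x^{\rm a}=(0,0,1)$ and the remaining mass to $x^{\rm b}=(T+1,0,1)$.

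Write $\operatorname{sat}(v):=\min\{1,[v]_+\}$. A *hazard* is a pair $(\tau,g)\in[2,T]\times[1/4,3/8]$. For $M\in\{1,2\}$, its model error is
$$\varepsilon(x)=\big(0,\ (1-\bar y)(\bar y+\phi),\ -M\bar y\big),$$
where
$$\bar y:=\operatorname{sat}(y),\qquad\phi:=\operatorname{sat}(1-z-g-|p-\tau|).$$
The family $\mathcal F_M$ consists of these systems and the exact system.

Almost everywhere, the partial derivatives of the second component with respect to $p,y,z$ are bounded in absolute value by $1,2,1$. The third component is $2$-Lipschitz. So $\varepsilon$ is Lipschitz with constant $\sqrt{10}<4$, and we may take
$$L_x=L_{\varepsilon,x}=4,\qquad L_{\varepsilon,u}=0,\qquad L_u=L_\pi=L_U=1.$$
Assumption 2 holds with $\Omega=\mathbb R^3$. For $M=1$,
$$\|\varepsilon\|^2\le(1-\bar y^2)^2+\bar y^2\le1,$$
so $1$ is a worst-case margin.

For a schedule $\rho$, define its *depth* $D$ by $\dot D=1-\rho-D$ and $D(0)=0$. Then $0\le D\le1$ and $|\dot D|\le1$. On the exact system, the trajectories from both initial states have $y=0$ and $z=1-D$.

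Say that $\rho$ *touches* $(\tau,g)$ if $D(\tau)>g$. If it does not, then $D(t)-g-|t-\tau|\le0$ for all $t$, so $\phi$ vanishes along the exact trajectory from $x^{\rm a}$. From $x^{\rm b}$ we have $|p-\tau|\ge1$, so $\phi$ vanishes along the exact trajectory for every schedule. By uniqueness of solutions, a rollout on a hazard system equals the exact rollout unless it starts at $x^{\rm a}$ and its schedule touches the hazard.

In particular, $\rho\equiv1$ touches no hazard, so the margin $1$ is valid on $\mathcal F_2$. On the other hand, a schedule with $\max_t\rho(t)\le1/2$ touches every hazard, because $D(\tau)\ge(1-e^{-2})/2>3/8$.

### B. Touching a hazard safely

**Lemma 2.** Suppose that $\rho$ touches $(\tau,g)$, and that on the corresponding system the trajectory from $x^{\rm a}$ stays in $\mathcal C$ on $[0,T]$. Let $t\in[\tau,T]$. If $M=2$ or $D(t)\ge1/4$, then
$$0<D(\tau)-g\le7e^{-(t-\tau)/3}.$$

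*Proof.* Put $\omega:=D(\tau)-g\in(0,1]$. Since $y(0)=0$ and $0\le\dot y\le2(1-\bar y)$, we have $y\in[0,1)$. Solving $\dot z=\rho-z-My$ gives
$$z(t)=1-D(t)-M\int_0^te^{-(t-s)}y(s)\,ds.\tag{12}$$
Thus $z\le1-D$, and along the trajectory $\phi(s)\ge[\omega-2|s-\tau|]_+$.

The function $v:=y/(1-y)$ satisfies
$$\dot v=\frac{y+\phi}{1-y}\ge v+\phi.$$
Integrating over $[\tau-\omega/2,\tau]$ gives $v(\tau)\ge\omega^2/4$. Hence, for $s\ge\tau$,
$$1-y(s)\le1/v(s)\le4\omega^{-2}e^{-(s-\tau)}.$$
With $w:=t-\tau$, it follows that
$$\int_0^te^{-(t-s)}y(s)\,ds\ge1-e^{-w}-4\omega^{-2}we^{-w}\ge1-\omega^{-2}(1+4w)e^{-w}.$$
Combining this with (12) and $z(t)\ge0$ yields
$$\omega^{-2}(1+4w)e^{-w}\ge1-\frac{1-D(t)}M\ge\frac14.$$
Since $1+4w\le12e^{w/3}$, we obtain $\omega^2\le48e^{-2w/3}$. ∎

### C. Proof of Theorem 4

Let $H(\rho)$ be the set of hazards that $\rho$ touches while keeping the trajectory from $x^{\rm a}$ in $\mathcal C$. In each case we choose a prior on hazards under which $H(\rho)$ has mass at most $\theta$ for every allowed schedule. In all three priors $g$ is uniform on $[1/4,3/8]$, so it has density $8$.

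*Case 1.* Take $M=1$ and $\tau=2$. For a constant margin, $D$ is nondecreasing, so touching implies $D(T)>1/4$. Lemma 2 with $t=T$ confines $g$ to an interval of length $7e^{-(T-2)/3}$. The mass of $H(\rho)$ is therefore at most $56e^{-(T-2)/3}$.

*Case 2.* Take $M=2$ and $\tau=2$. Lemma 2 with $t=T$ now applies to every schedule, and gives the same bound.

*Case 3.* Take $M=1$, and let $\tau$ be uniform on $[2,T]$ and independent of $g$. If $\rho$ touches any hazard, let $t_\rho$ be the last time with $D(t_\rho)\ge1/4$. Every touched hazard has $\tau\le t_\rho$. By Lemma 2 with $t=t_\rho$, the mass of $H(\rho)$ is at most
$$\frac8{T-2}\int_2^{t_\rho}7e^{-(t_\rho-\tau)/3}\,d\tau\le\frac{168}{T-2}.$$

*Coupling.* Draw a hazard from the prior, independently of everything else. Run the algorithm on the hazard system and on the exact system, with the same internal randomness and the same sequence of initial states.

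Suppose $J<\infty$ in the exact run. Call an episode of that run *relevant* if it is episode $J$, or if it precedes $J$ and contains a rollout from $x^{\rm a}$. Episode $J$ touches every hazard, so there is a first relevant episode whose schedule $\rho$ touches the drawn hazard. All earlier rollouts agree in the two runs. The run on the hazard system therefore deploys $\rho$ too.

There are now two possibilities. Either the hazard lies in $H(\rho)$, or that run has deployed a schedule whose trajectory leaves $\mathcal C$ with probability at least $2\alpha>\alpha$. By $\delta$-safety, the second possibility has probability at most $\delta$. Conditionally on the exact run, the first has probability at most $\theta$ times the number of relevant episodes, since the hazard is independent of that run.

On $\{J\le j\}$ there are at most $j$ relevant episodes, which gives $\mathbb P(J\le j)\le\delta+j\theta$. On $\{N\le n\}$ their number is at most one plus the number of occurrences of $x^{\rm a}$ among the first $n$ initial states. This bound has expectation $1+2\alpha n$, which gives $\mathbb P(N\le n)\le\delta+(1+2\alpha n)\theta$. ∎
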